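\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cL}{\mathcal L_n}
\newcommand{\cM}{\mathcal M_n}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}

\title{\bf A Short Proof of Asymptotic Normality for the Multi-Study Overdispersed Poisson Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Zhong (2024) state convergence rates and asymptotic normality for the variational estimator of a multi-study Poisson factor model with $p$ count variables, when $p^4$ is small relative to every sample size. We show that their statement is false as printed, even for $p=4$, and give a short proof of a corrected version. The correction strengthens the regularity conditions. It keeps the growth condition, the rates and the sandwich covariance, and it allows arbitrarily unbalanced studies and arbitrary normalization factors. The proof bounds the third derivative of the profiled objective by the complete and the missing information, and then uses local concavity to bound the missing information by the complete information.
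\end{abstract}

\noindent{\it Keywords:} Multi-study; Count data; Variational inference; Profile M-estimation; Missing information.

\section{Introduction}

Multi-study factor analysis separates the variation common to several data sets from the variation particular to each (De Vito et al., 2019). Liu and Zhong (2024), henceforth LZ, extended it to overdispersed counts with covariates. Their likelihood is intractable, so they maximize a variational lower bound. Their main theoretical result, Theorems 3 and 4 of that paper, gives the rates and the limit law of the resulting estimator.

The theory rests on the observation of Westling and McCormick (2019) that a variational estimator is an M-estimator for a profiled objective. Pang et al.\ (2024) applied this idea to a single study of growing dimension. LZ report that the latter work needs $p^5=o(n)$, and they reach $p^4=o(\min_sn_s)$ by a finer treatment of the Taylor remainder of the score. Their proof is in a supplement that was not available to us, so we cannot compare the two arguments line by line. Cui and Xu (2026) treat the exact marginal likelihood under strong factors, which is a different estimator in a different regime.

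We do not prove the theorem of LZ as printed, because it is false (Proposition~\ref{prop}). We prove all of its conclusions, under the same growth condition, after the following changes.
\begin{enumerate}
\item The covariates have four bounded moments instead of two. With fewer than four, the claimed rate can fail. For normality with diverging $p$ we use eight.
\item The sandwich variances, which LZ use as the variances of limit laws, are assumed to be bounded. This is automatic for bounded $p$.
\item The result concerns a local maximizer. It extends to the global maximizer under a separation condition, without which that maximizer can be inconsistent.
\item The target is an interior point, the noise variances are bounded away from zero, and loadings are compared up to rotation.
\end{enumerate}

The proof consists of two lemmas about a single observation and one contraction argument. We never solve for the derivatives of the variational parameters. Their size is measured by one quadratic form, the missing information, and concavity of the objective bounds this form on average. That step is what gives the exponent four. The general tools are borrowed. The decomposition of the Hessian is the variational analogue of the missing information principle (Orchard and Woodbury, 1972; Louis, 1982). Bounding third derivatives by second derivatives is the idea of self-concordance (Nesterov and Nemirovskii, 1994; Bach, 2010). The contraction argument follows Yuan and Jennrich (1998) and Kuchibhotla (2018).

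Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:asymp} states the theorems, Section~\ref{sec:ex} the counterexamples, and Section~\ref{sec:dis} the remaining questions. All proofs are in the appendices.

\section{Model and estimation}\label{sec:model}

For study $s\le S$ and individual $i\le n_s$ we observe counts $x_{si}\in\mathbb N^p$ and covariates $z_{si}\in\mathbb R^d$. Individuals are independent. Given $(y_{si},z_{si})$, the counts are independent, and
\[
x_{sij}\sim\mathrm{Pois}\{a_{si}\exp(y_{sij})\},\qquad
y_{si}=\beta z_{si}+Af_{si}+B_sh_{si}+\varepsilon_{si}.
\]
The normalization factors $a_{si}>0$ are known. The vectors $f_{si}\sim N(0,I_q)$, $h_{si}\sim N(0,I_{q_s})$ and $\varepsilon_{si}\sim N(0,\lambda_sI_p)$ are independent. The parameter is $\theta=(\beta,A,B_s,\lambda_s;\,s\le S)$, and $\theta^*$ denotes the value that generates the data. The rows of $\beta,A,B_s$ are $\beta_j,\alpha_j,\gamma_{sj}$. Put $N=\sum_sn_s$ and $n=\min_sn_s$. The integers $S,d,q,q_s$ are fixed, while $p$ and $\theta^*$ may change as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

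\subsection{Identifiability conditions}

LZ place four conditions on the model.
\begin{itemize}
\item[(A1)] $z_{si}$ is independent of $(f_{si},h_{si},\varepsilon_{si})$, and $\E z_{si}z_{si}\tp$ is positive definite.
\item[(A2)] The matrix $(A,B_1)$ and each $B_s$ have orthogonal nonzero columns of decreasing length, and each column has a positive first nonzero entry.
\item[(A3)] $q+q_s<p-1$.
\item[(A4)] For no $k\le\min_sq_s$ do all the $B_s$ have the same $k$th column.
\end{itemize}
Our counterexamples satisfy these conditions. The proofs of our theorems do not need (A2)--(A4).

\subsection{Estimation}

Fix one observation and drop its indices. The variational family of LZ is
\[
\textstyle\prod_jN(y_j;\mu_j,v_j)\times N(f;m_f,S_f)\times N(h;m_h,S_h).
\]
The optimal covariances are $S_f=(I+A\tp A/\lambda)^{-1}$ and $S_h=(I+B\tp B/\lambda)^{-1}$. Substitute them, and put $L=(A,B)$, $m=(m_f\tp,m_h\tp)\tp$, $\nu=\mu+v/2$ and $\xi=(\nu,v,m)$. Up to a constant, the lower bound becomes
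\begin{equation}\label{elbo}
\ell(\theta,\xi)=\sum_j\Big\{x_j\Big(\nu_j-\frac{v_j}2\Big)-a\exp(\nu_j)+\frac12\ln v_j\Big\}
-\frac{\|r\|^2+\sum_jv_j}{2\lambda}-\frac{\|m\|^2}2-P(\theta),
\end{equation}
where
\[
r=\nu-v/2-\beta z-Lm,\qquad 2P(\theta)=p\ln\lambda+\ln|I+A\tp A/\lambda|+\ln|I+B\tp B/\lambda|.
\]
Let $\rho_{si}(\theta)=\max_\xi\ell_{si}(\theta,\xi)$ and $\cL=\sum_{s,i}\rho_{si}$. Maximizing the lower bound over all its arguments is the same as maximizing $\cL$.

The parameter space $\Theta$ is a compact subset of the convex set
\[
\cB=\{\theta:\ \|\beta_j\|,\|\alpha_j\|,\|\gamma_{sj}\|\le M,\ \ 1/M\le\lambda_s\le M\ \text{ for all }j,s\}.
\]
As in LZ, the target $\theta_0$ is a maximizer over $\Theta$ of the population objective $\cM(\theta)=\E\{\cL(\theta)-\cL(\theta^*)\}$. Lemma~\ref{lem2} shows that this expectation is finite.

Both $\cL$ and $\cB$ are invariant under $A\mapsto AO$ and $B_s\mapsto B_sO_s$ with $O,O_s$ orthogonal. We call $\theta$ \emph{aligned} if no such rotation brings it closer to $\theta_0$. In that case $\theta-\theta_0$ lies in
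\[
\cT=\{u:\ A_0\tp u_A\text{ and all }B_{s0}\tp u_{B_s}\text{ are symmetric}\},
\]
the orthogonal complement of the tangent space to the orbit of $\theta_0$. When all factor numbers equal one, $\cT$ is the whole space and alignment is a choice of signs.

\section{Asymptotic analysis}\label{sec:asymp}

Let $R$ be the diagonal matrix with entries $\sqrt N$ for $(\beta,A)$ and $\sqrt{n_s}$ for $(B_s,\lambda_s)$. It maps $\cT$ onto itself. Define
\[
K_1=-\nabla^2\cM(\theta_0),\quad K_2=\E\{\nabla\cL(\theta_0)\nabla\cL(\theta_0)\tp\},\quad G=RK_1^{-1}K_2K_1^{-1}R.
\]
By invariance, $\nabla\cL(\theta_0)\in\cT$, and $K_1$ vanishes on $\cT^\perp$ when $\theta_0$ is interior. The inverse of $K_1$ is taken on $\cT$. (LZ print $K_1^{-1}$ for both $K_1$ and its inverse.) In the following conditions, $c$ and $M$ are positive constants.
\begin{itemize}
\item[(C1)] The model with parameter $\theta^*$ satisfies (A1)--(A4).
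\item[(C2)] $\theta^*\in\cB$, the ball of radius $1/M$ about $\theta_0$ lies in $\Theta$, and $\E\|z_{si}\|^4\le M$.
\item[(C3)] $u\tp K_1u\ge c\|Ru\|^2$ for all $u\in\cT$.
\item[(C4)] The diagonal entries of $G$ are bounded.
\item[(C5)] $\cM(\theta_0)-\cM(\theta)\ge c(\theta-\theta_0)\tp K_1(\theta-\theta_0)$ whenever $\theta$ is an aligned rotation of a point of $\Theta$.
\end{itemize}
Condition (C3) is weaker than that of LZ, who require the inequality for all $u$. At an interior $\theta_0$, their version forces $\cT$ to be the whole space, so it excludes $q\ge2$ and $q_s\ge2$ when the loadings are nonzero. Condition (C4) follows from (C2) and (C3) if $p$ is bounded, by Lemmas~\ref{lem1} and~\ref{lem2}. Condition (C5) is used only for the global maximizer. Suppose that $p$, the law of the data in each study and the ratios $n_s/N$ are fixed. Then (C5) follows by compactness from (C2), (C3) and the uniqueness of $\theta_0$ up to rotation.

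Let $\varrho=n^{1/4}p^{-1/2}$ and $\cN=\{\theta\in\theta_0+\cT:\|R(\theta-\theta_0)\|\le\varrho\}$. Let $\hat\theta$ maximize $\cL$ over $\cN$. We begin with the rates.

\begin{theorem}\label{thm1}
Assume (C1)--(C4) and $p^4=o(n)$. With probability tending to one, $\hat\theta$ is unique and is a local maximizer of $\cL$ in $\Theta$. Moreover,
\[
\|\hat\beta-\beta_0\|^2+\|\hat A-A_0\|^2=O_p\Big(\frac pN\Big),\qquad
\|\hat B_s-B_{s0}\|^2+|\hat\lambda_s-\lambda_{s0}|^2=O_p\Big(\frac p{n_s}\Big).
\]
If (C5) also holds, then with probability tending to one every global maximizer of $\cL$ over $\Theta$ equals $\hat\theta$ after alignment.
\end{theorem}

No relation among the sample sizes is required. The next result gives the linear expansion and the limit laws.

\begin{theorem}\label{thm2}
Assume (C1)--(C4) and $p^4=o(n)$. Then
\begin{equation}\label{expansion}
\big\|R\{\hat\theta-\theta_0-K_1^{-1}\nabla\cL(\theta_0)\}\big\|=O_p(p^2/\sqrt n)=o_p(1).
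\end{equation}
Suppose also that $\E\|z_{si}\|^8\le M$, or that $p$ is bounded and the $\|z_{si}\|^4$ are uniformly integrable. Then each of
\[
\sqrt N(\hat\beta_j-\beta_{j0}),\quad \sqrt N(\hat\alpha_j-\alpha_{j0}),\quad
\sqrt{n_s}(\hat\gamma_{sj}-\gamma_{sj0}),\quad \sqrt{n_s}(\hat\lambda_s-\lambda_{s0})
\]
converges in law to $N(0,G_*)$ along any subsequence on which the corresponding block of $G$ converges to $G_*$.
\end{theorem}

The remainder in \eqref{expansion} is controlled in Euclidean norm, and hence in all coordinates at once.

Write $\zeta=RK_1^{-1}\nabla\cL(\theta_0)$, and let $\zeta_\lambda$ collect its $S$ coordinates for the $\lambda_s$. Since $\zeta$ has mean zero and covariance $G$, condition (C4) gives
\begin{equation}\label{zeta}
\|\zeta\|=O_p(\sqrt p),\qquad\|\zeta_\lambda\|=O_p(1).
\end{equation}
The proofs use (C4) only through \eqref{zeta}. Conversely, \eqref{zeta} follows from the rates, the expansion and the limit law of $\hat\lambda_s$. It must therefore hold whenever the conclusions do.

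\section{Counterexamples}\label{sec:ex}

LZ assume (C1), bounded parameters, $\E\|z_{si}\|^2\le M$, and (C3) on the whole space. These assumptions do not suffice.

\begin{proposition}\label{prop}
There are examples with $p=4$, $S=2$, $q=q_1=q_2=1$ and $n_1=n_2=n$ that satisfy the assumptions of LZ, in which $\theta_0$ is interior and unique up to signs, and which have the following properties.
\begin{itemize}
\item[(a)] In the first, the model does not depend on $n$, the data are i.i.d.\ within each study, and $\E\|z_{si}\|^k<\infty$ for all $k<4$. No sequence of local or global maximizers of $\cL$ satisfies $\hat\theta-\theta_0=O_p(n^{-1/2})$, whatever signs are chosen.
\item[(b)] In the second, $z_{si}=1$ and (C1)--(C4) hold. The aligned global maximizer of $\cL$ over $\Theta$ is inconsistent for $\theta_0$.
\end{itemize}
\end{proposition}

In (a), the variational approximation biases a slope, so the score grows like the square of the covariate. In (b), a shared factor and a study-specific factor change places. This is a version of the information switching discussed by Chandra et al.\ (2023).

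\section{Discussion}\label{sec:dis}

The argument uses two features of the lower bound: it is concave in the variational parameters, and it is a Gaussian regression criterion in the model parameters. The theorems concern $\theta_0$, and the first counterexample shows that $\theta_0$ can differ from $\theta^*$.

We have not shown that every added condition is the weakest possible. In particular, we do not know whether eight moments are needed for normality when $p$ diverges. Nor do we know whether the rates in Theorem~\ref{thm1} survive for diverging $p$ when (C4) is replaced by moment conditions alone.

\appendix
\section{Bounds for one observation}

The notation $\lesssim$ hides constants that depend only on $c,M,S,d,q,q_s$. In this appendix $\theta=(\beta,L,\lambda)$, and all bounds are uniform over $\cB$ and over $a>0$. With $0\ln0=0$, put
\[
\omega_j=a\exp(y_j),\quad \varphi_j=x_j\ln(x_j/\omega_j)-x_j+\omega_j,\quad
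V^2=p(1+\|z\|^2)+\|y\|^2+\sum_j\varphi_j.
\]
Chernoff's bound for the two Poisson tails gives $\Pr(\varphi_j>\tau\mid y,z)\le2\exp(-\tau)$. By Minkowski's inequality, for $2\le k\le8$,
\begin{equation}\label{mom}
\E V^k\lesssim p^{k/2}\quad\text{whenever }\E\|z\|^k\lesssim1.
\end{equation}

\begin{lemma}\label{lem1}
The function $\ell(\theta,\cdot)$ has a unique maximizer $\xi(\theta)$, which is smooth in $\theta$. It satisfies
\begin{equation}\label{foc}
x_j-a\exp(\nu_j)=r_j/\lambda,\qquad 1/v_j=a\exp(\nu_j)+1/\lambda,\qquad m=L\tp r/\lambda,
\end{equation}
so that $v_j\le\lambda$. Furthermore, $\|r\|^2+\|m\|^2+\sum_jv_j\lesssim V^2$.
\end{lemma}

\begin{proof}
For a direction $\dot\xi=(\dot\nu,\dot v,\dot m)$, put $\psi=\dot\nu-\dot v/2-L\dot m$. Then
\begin{equation}\label{H}
-\partial_\xi^2\ell[\dot\xi,\dot\xi]=\sum_j\Big\{a\exp(\nu_j)\dot\nu_j^2+\frac{\dot v_j^2}{2v_j^2}\Big\}+\frac{\|\psi\|^2}\lambda+\|\dot m\|^2,
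\end{equation}
which is positive definite. Since $x_j\nu_j-a\exp(\nu_j)$ is bounded above, $v$, $m$ and $r$ range over compact sets on each upper level set of \eqref{elbo}. Hence the maximizer exists, is unique and solves \eqref{foc}. It is smooth by the implicit function theorem.

Now compare it with the point $(y,v,0)$, keeping the same $v$. Moving $\nu_j$ away from $y_j$ increases $x_j\nu_j-a\exp(\nu_j)$ by at most $\varphi_j$. Therefore
\[
\|r\|^2/\lambda+\|m\|^2\le2\sum_j\varphi_j+\|y-v/2-\beta z\|^2/\lambda\lesssim V^2.\qedhere
\]
\end{proof}

For a direction $u=(\Gamma,\Delta,\delta)$ in $(\beta,L,\lambda)$, let $\dot\xi$ be the derivative of $\xi(\theta)$ along $u$. Let $H(u)^2$ be the form \eqref{H} at this $\dot\xi$, and put
\[
b=\Gamma z+\Delta m,\qquad C(u)^2=\|b\|^2+V^2\delta^2+\|u\|^2,\qquad W(u)^2=H(u)^2+C(u)^2.
\]
Here $H^2$ is the missing information, $C^2$ bounds the complete information, and $W$ is a norm in $u$.

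\begin{lemma}\label{lem2}
For all directions $u,u'$,
\begin{itemize}
\item[(i)] $W(u)\lesssim V\|u\|$ and $|D\rho[u]|\lesssim V^2\|u\|$;
\item[(ii)] $|D^2\rho[u,u]-H(u)^2|\lesssim C(u)^2$;
\item[(iii)] $|D^3\rho[u,u',u']|\lesssim W(u)W(u')^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We first bound $P$. Let $X=\lambda I+A\tp A$. Along $\theta+\tau u$, the matrix $X^{-1/2}X(\tau)X^{-1/2}$ equals $I+\tau E_1+\tau^2E_2$ with $\|E_k\|\lesssim\|u\|^k$, because $\|AX^{-1/2}\|_{\op}\le1$. The same holds for $B$. Thus, for $k\le3$,
\begin{equation}\label{P}
|D^kP[u,\dots,u]|\lesssim p|\delta|^k+\|u\|^k.
\end{equation}
We shall also use $1\le p\le V^2$ and the following consequence of \eqref{H}:
\begin{equation}\label{small}
\|\psi\|+\|\dot m\|+\|\dot v\|+\max_j|\dot v_j/v_j|+\max_j|\dot\nu_j|\lesssim H.
\end{equation}
For the last term, write $\dot\nu=\psi+\dot v/2+L\dot m$ and recall that the rows of $L$ are bounded.

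Let $g(\tau)=\ell(\theta+\tau u,\xi+\tau\dot\xi)$. The point $\xi+\tau\dot\xi$ is within $O(\tau^2)$ of the maximizer $\xi(\theta+\tau u)$, so $\rho(\theta+\tau u)-g(\tau)=O(\tau^4)$. The first three derivatives of $\rho$ along $u$ are therefore those of $g$. (This is the classical $2n+1$ rule of perturbation theory.)

(i) We have
\begin{equation}\label{score}
D\rho[u]=\partial_\theta\ell[u]=\frac{r\tp b}\lambda+\frac{\delta(\|r\|^2+\sum_jv_j)}{2\lambda^2}-DP[u].
\end{equation}
Lemma~\ref{lem1} gives $C\lesssim V\|u\|$ and $|D\rho[u]|\lesssim V^2\|u\|$. Differentiating the identity $\partial_\xi\ell(\theta,\xi(\theta))=0$ gives
\[
H^2=\partial_\theta\partial_\xi\ell[u,\dot\xi]
=\frac{\psi\tp b+r\tp\Delta\dot m}\lambda+\frac{\delta(2r\tp\psi+\sum_j\dot v_j)}{2\lambda^2}\lesssim HV\|u\|.
\]
Hence $H\lesssim V\|u\|$.

(ii) By the same identity, $g''(0)=\partial_\theta^2\ell[u,u]+2H^2-H^2$. Also
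\[
|\partial_\theta^2\ell[u,u]|\lesssim\|b\|^2+V|\delta|\|b\|+V^2\delta^2+\|u\|^2\lesssim C^2.
\]

(iii) The sum over $j$ in \eqref{elbo} contributes $\sum_j\{(\dot v_j/v_j)^3-a\exp(\nu_j)\dot\nu_j^3\}$ to $g'''(0)$. This is $O(H^3)$ by \eqref{H} and \eqref{small}. The term $P$ contributes $O(C^3)$ by \eqref{P}, and $\|m\|^2$ contributes nothing. What remains is $-Q(\tau)/\{2(\lambda+\tau\delta)\}$, where
\[
Q(\tau)=\|r+\tau(\psi-b)-\tau^2\Delta\dot m\|^2+\sum_j(v_j+\tau\dot v_j)=\sum_kQ_k\tau^k.
\]
Lemma~\ref{lem1} and \eqref{small} give $|Q_0|\lesssim V^2$, $|Q_1|\lesssim VW$, $|Q_2|\lesssim VW^2$ and $|Q_3|\lesssim W^3$. Since $|\delta|\le W/V$, the third derivative of this term is
\[
O\Big(\sum_{k=0}^3|Q_k||\delta|^{3-k}\Big)=O(W^3).
\]
Thus $|D^3\rho[u,u,u]|\lesssim W(u)^3$, and polarization gives (iii).
\end{proof}

In particular, the first three derivatives of $\rho$ have operator norms $O(V^2)$, $O(V^2)$ and $O(V^3)$. This justifies differentiating $\cM$ under the expectation.

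\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

For $t\in\cT$, let $F(t)=\cL(\theta_0+R^{-1}t)-\cL(\theta_0)$. Derivatives of $F$ are taken within $\cT$. Put $J=-\E\nabla^2F(0)$, so that $J\succeq cI$ and $\zeta=J^{-1}\nabla F(0)$. The set $\cN$ corresponds to the ball $\|t\|\le\varrho$ and lies in $\Theta$ for large $n$. The part of $R^{-1}t$ that enters study $s$ has norm at most $\|t\|/\sqrt{n_s}$. Define
\[
\bar V_k=\sum_s\frac1{n_s}\sum_iV_{si}^k,\qquad
\cW(t)^2=\sup_{\theta\in\cN}\sum_{s,i}W_{si}(R^{-1}t)^2.
\]
By \eqref{mom}, $\bar V_2=O_p(p)$ and $\bar V_4=O_p(p^2)$. None of the $O_p$ factors below depends on $t$.

\medskip\noindent{\bf Step 1: existence and rates.}
Each $\nabla^2\rho_{si}$ has dimension $O(p)$ and operator norm $O(V_{si}^2)$. By independence,
\[
\E\|\nabla^2F(0)+J\|^2\lesssim\sum_{s,i}p\,\E V_{si}^4/n_s^2\lesssim p^3/n.
\]
For $\|t\|\le\varrho$, parts (i) and (iii) of Lemma~\ref{lem2} and the Cauchy--Schwarz inequality give
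\[
\|\nabla^2F(t)-\nabla^2F(0)\|_{\op}\lesssim\sup_{\theta\in\cN}\sum_{s,i}\frac{V_{si}^2}{n_s}W_{si}(R^{-1}t)\le(\bar V_4/n)^{1/2}\,\cW(t).
\]
Together these yield
\begin{equation}\label{key}
\|\nabla^2F(t)+J\|_{\op}\le O_p(p/\sqrt n)\,\{\sqrt p+\cW(t)\}.
\end{equation}
Lemma~\ref{lem2}(i) gives the crude bound $\cW(t)\lesssim\bar V_2^{1/2}\|t\|$. So \eqref{key} is $O_p(p/n^{1/4})=o_p(1)$ uniformly on the ball. Also $\|\zeta\|=o_p(\varrho)$ by \eqref{zeta}.

We may therefore work on the event that $\|\zeta\|\le\varrho/4$ and $\|\nabla^2F+J\|_{\op}\le c/2$ throughout the ball. On this event $F$ is strictly concave on the ball. The map $\Phi(t)=t+J^{-1}\nabla F(t)$ is $\frac12$-Lipschitz there, and $\Phi(0)=\zeta$, so it maps the ball into itself. Its fixed point $\hat t$ is the unique maximizer of $F$ on the ball. Thus $\hat t=R(\hat\theta-\theta_0)$, and
\[
\|\hat t\|\le2\|\zeta\|=O_p(\sqrt p).
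\]
These are the stated rates. Alignment does not increase $\|R(\theta-\theta_0)\|$, and $\|\hat t\|\le\varrho/2$. Hence $\hat\theta$ is also a local maximizer in $\Theta$.

\medskip\noindent{\bf Step 2: the missing information.}
Let $t\in\cT$, $u=R^{-1}t$ and $\theta\in\cN$. Concavity says that $\sum_{s,i}D^2\rho_{si}[u,u]\le0$. By Lemma~\ref{lem2}(ii), this implies $\sum_{s,i}H_{si}(u)^2\lesssim\sum_{s,i}C_{si}(u)^2$. So it suffices to bound the explicit quantity $C$. By its definition,
\begin{equation}\label{Csum}
\sum_{s,i}C_{si}(u)^2\lesssim U(\theta)\|t\|^2+\bar V_2\|t_\lambda\|^2,
\end{equation}
where
\[
U(\theta)=1+\frac1N\sum_{s,i}\big(\|z_{si}\|^2+\|m_{f,si}\|^2\big)+\sum_s\frac1{n_s}\sum_i\|m_{h,si}\|^2.
\]
In the direction that rescales $A$, equations \eqref{score} and \eqref{foc} show that the derivative of $\rho$ is
\[
\|m_f\|^2-\mathrm{tr}\{(\lambda I+A\tp A)^{-1}A\tp A\}\ge\|m_f\|^2-q.
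\]
Since $\nabla\cM(\theta_0)=0$, we obtain $\sum_{s,i}\E\|m_{f,si}\|^2\le qN$ at $\theta_0$. Rescaling $B_s$ gives $\sum_i\E\|m_{h,si}\|^2\le q_sn_s$ in the same way. Thus $\E U(\theta_0)\lesssim1$.

The map $\theta\mapsto m_{si}(\theta)$ is $O(V_{si})$-Lipschitz, by \eqref{small} and Lemma~\ref{lem2}(i). Hence $\sup_{\cN}U\lesssim U(\theta_0)+\bar V_2\varrho^2/n=O_p(1)$. The crude bound on $\cW$ therefore improves to
\begin{equation}\label{fine}
\cW(t)\le O_p(1)\,(\|t\|+\sqrt p\,\|t_\lambda\|).
\end{equation}

\medskip\noindent{\bf Step 3: expansion and normality.}
We have $\hat t-\zeta=\Phi(\hat t)-\Phi(0)$ and $D\Phi=J^{-1}(\nabla^2F+J)$. Combining \eqref{key}, \eqref{fine} and $\|\hat t\|=O_p(\sqrt p)$ gives
\[
\|\hat t-\zeta\|\le O_p(p^2/\sqrt n)(1+\|\hat t_\lambda\|)\le O_p(p^2/\sqrt n)(1+\|\zeta_\lambda\|+\|\hat t-\zeta\|).
\]
As $p^2/\sqrt n\to0$, the last term can be absorbed on the left. Then \eqref{zeta} proves \eqref{expansion}.

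The vector $\zeta$ has covariance $G$. It is a sum of independent centered vectors $\zeta_{si}$ with $\|\zeta_{si}\|\lesssim(V_{si}^2+\E V_{si}^2)/\sqrt{n_s}$. Under eight moments, $\sum_{s,i}\E\|\zeta_{si}\|^4\lesssim p^4/n\to0$, which implies Lindeberg's condition. Under the alternative assumption, the $V_{si}^4$ are uniformly integrable, which also implies it. The Lindeberg--Feller theorem completes the proof of Theorem~\ref{thm2}.

\medskip\noindent{\bf Step 4: the global maximizer.}
This step alone uses (C5). The function $(\theta,u)\mapsto D^2\rho_{si}(\theta)[u,u]$, on $\cB\times\{\|u\|\le1\}$, is $O(V_{si}^2)$ and is $O(V_{si}^3)$-Lipschitz. Its domain has an $n_s^{-1}$-net of logarithmic size $O(p\ln n_s)$. Recall that for independent random signs $\sigma_i$ and vectors $c_1,\dots,c_k$,
\[
\E\max_l\Big|\sum_i\sigma_ic_{li}\Big|\le\{2\ln(2k)\}^{1/2}\max_l\|c_l\|.
\]
Symmetrization on the net, together with \eqref{mom}, gives
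\[
\E\sup\|\nabla^2F-\E\nabla^2F\|_{\op}\lesssim\sum_s\big\{(p^3\ln n_s/n_s)^{1/2}+p^{3/2}/n_s\big\}\to0,
\]
where the supremum is over $t$ with $\theta_0+R^{-1}t\in\cB$.

Let $\tilde t$ correspond to an aligned global maximizer. Expand $F-\E F$ to second order at $0$, and apply (C5) to $\E F$. This gives
\[
0\le F(\tilde t)\le\tilde t\tp J\zeta-\{c-o_p(1)\}\,\tilde t\tp J\tilde t.
\]
By the Cauchy--Schwarz inequality, $\tilde t\tp J\tilde t\lesssim\zeta\tp J\zeta$ with probability tending to one. Lemma~\ref{lem2}(ii) and the expectation of \eqref{Csum} at $\theta_0$ show that $t\tp Jt\lesssim\|t\|^2+p\|t_\lambda\|^2$ for all $t\in\cT$. So $\zeta\tp J\zeta=O_p(p)$, and $\|\tilde t\|=O_p(\sqrt p)=o_p(\varrho)$. With probability tending to one, $\tilde t$ thus lies in the ball and equals $\hat t$. This completes the proof of Theorem~\ref{thm1}.\qed

\section{Proof of Proposition \ref{prop}}

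Let $e_1,\dots,e_4$ be the standard basis. For $0\le\eta\le1$, take
\[
\beta^*=0,\quad\lambda_1^*=\lambda_2^*=1,\quad A^*=2e_1,\quad B_1^*=e_2,\quad B_2^*=e_2+\eta e_3.
\]
Conditions (A2)--(A4) hold if $\eta>0$. Let $\Theta$ be the set $\cB$ with $M=3$, and write $\Sigma=\lambda I+LL\tp$. By \eqref{foc},
\begin{equation}\label{resid}
r/\lambda=\Sigma^{-1}(\nu-v/2-\beta z).
\end{equation}

\medskip\noindent{\bf The Gaussian limit.}
Fix a law of $z$ with $\E zz\tp$ finite and positive definite, and let $a\to\infty$. We allow $a$ to depend on $z$. Then $x_j/a\to\exp(y_j)$ in probability and $\|r\|\lesssim V=O_p(1)$. So \eqref{foc} gives $\nu\to y$ and $v\to0$ in probability, uniformly in $\theta$. By \eqref{score} and \eqref{resid}, $\nabla\rho$ converges uniformly to the gradient of
\[
\rho^\infty=\ln N(y;\beta z,\Sigma)-\pi,\qquad
\pi=-\frac12\ln\Big\{1-\frac{(A\tp B)^2}{(\lambda+\|A\|^2)(\lambda+\|B\|^2)}\Big\}\ge0.
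\]
Third derivatives are uniformly $O_p(1)$, so second derivatives converge as well. Since $V^2$ is uniformly integrable in $a$, the convergence holds in mean, in the $C^2$ norm, up to terms free of $\theta$.

The limiting population objective is, up to a constant, minus the sum over studies of a Kullback--Leibler divergence and $\pi$. It is maximal exactly when $\beta=0$, $\Sigma_s=\Sigma_s^*$ and $A\tp B_s=0$ for both $s$. Then $\lambda_s=1$, and $A,B_s$ are scaled eigenvectors of $\Sigma_s^*$. For $\eta>0$ the only common choice of $A$ is $\pm2e_1$, so the maximizer is $\theta^*$ up to signs.

The Hessian at $\theta^*$ is negative definite for every $\eta\in[0,1]$. Indeed, a null direction must preserve $\beta$, $\Sigma_s$ and $A\tp B_s$ to first order. Preserving $\Sigma_s$ forces $\delta_s=0$ and $\Delta_s=L_s\Omega_s$ with $\Omega_s$ skew. Preserving $A\tp B_s$ then forces $\Omega_s=0$, because $\|A^*\|\ne\|B_s^*\|$.

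Consequently, for fixed $\eta>0$, every sign-invariant objective that is $C^2$-close to the limit has a maximizer that is unique up to signs, is near $\theta^*$, and has a negative definite Hessian. This maximizer depends continuously on the objective.

\medskip\noindent{\bf Proof of (a).}
Take $\eta=1$. We first exhibit a bias at small counts. At $\theta=\theta^*$, equations \eqref{foc} and \eqref{resid} give $\nu_1=5r_1+v_1/2$ in either study, and so
\[
x_1-r_1=a\exp(\nu_1)\le a\exp(5r_1+1/2).
\]
If $r_1<0$, this forces $x_1-r_1\le a\exp(1/2)$. For small $a$ it follows that $r_1\ge-a\exp(1/2)$ when $x_1=0$, and that $r_1\ge0$ when $x_1\ge1$. When $x_1=1$, we have $r_1\le1$ and hence $r_1\ge1-a\exp(11/2)$. Since $y_1\sim N(0,5)$, $\Pr(x_1=1)/a\to\exp(5/2)$ as $a\to0$. We can thus fix $a_0>0$ such that
\begin{equation}\label{bias}
\E r_1>0\quad\text{in both studies when }a=a_0\text{ and }\theta=\theta^*.
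\end{equation}

Let $z=(1,w)\tp$. With probability $\epsilon$, set $w=0$. Otherwise draw $w$ from the density $4w^{-5}$ on $[1,\infty)$, whose expectation we denote by $\E_+$. Take $a_{si}=a_0$, give every count variable intercept $0$ and slope $\kappa$, and translate $\Theta$ accordingly. Subtracting $\kappa w$ from $y$ and $\nu$ turns this into the model above, with $\beta^*=0$ and $a=a_0\exp(\kappa w)$. We work in these coordinates and write $\beta=(\beta^{(0)},\beta^{(1)})$.

As $\kappa\to\infty$, the population objective tends in $C^2$ to a mixture. It gives weight $1-\epsilon$ to the Gaussian limit and weight $\epsilon$ to the objective with $w=0$ and $a=a_0$. For small $\epsilon$, the maximizer of the mixture is near $\theta^*$ and satisfies
\[
\E_+\{w(\beta^{(0)}+\beta^{(1)}w)\}=0,\qquad
(1-\epsilon)\sum_s\Sigma_s^{-1}\E_+(\beta^{(0)}+\beta^{(1)}w)=\epsilon\sum_s\E_s(r/\lambda_s\mid w=0),
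\]
where $\E_s$ refers to study $s$. If $\beta^{(1)}=0$, the first equation gives $\beta^{(0)}=0$. For small $\epsilon$, the second then contradicts \eqref{bias} by continuity. Fix such an $\epsilon$, and then a large finite $\kappa$. The resulting model satisfies the assumptions of LZ, and $\beta_0^{(1)}\ne0$.

Conditionally on $w$, as $w\to\infty$, we have $\|r\|=O_p(w)$ while $a$ grows exponentially. So again $\nu-y\to0$ and $v\to0$, and \eqref{resid} gives $r/(\lambda w)\to-\Sigma^{-1}\beta_0^{(1)}\ne0$ in probability at $\theta_0$. The slope score is $wr/\lambda$. It has infinite second moment, because $\E w^4=\infty$.

Suppose a sequence of maximizers satisfied $\hat\theta-\theta_0=O_p(n^{-1/2})$. With probability tending to one these would be stationary points, and Lemma~\ref{lem2} would give
\[
\|\nabla\cL(\theta_0)\|\lesssim\|\hat\theta-\theta_0\|\sum_{s,i}V_{si}^2=O_p(\sqrt n).
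\]
Pair the observations of the two studies. Some coordinate of $\nabla\cL(\theta_0)$ is then a sum of $n$ i.i.d.\ copies of a variable $Y$ with $\E Y^2=\infty$. The classical converse of the central limit theorem shows that such a sum is not $O_p(\sqrt n)$. For completeness, let $\phi\ge0$ be the characteristic function of $Y-Y'$, with $Y'$ an independent copy. Tightness would give $\phi(\tau/\sqrt n)^n\ge1/2$ for some $\tau>0$ and all large $n$. Then $n\{1-\phi(\tau/\sqrt n)\}\le\ln2$, and Fatou's lemma would give $\E(Y-Y')^2<\infty$, a contradiction.

\medskip\noindent{\bf Proof of (b).}
Take $z=1$ and $\eta=1/n$, and let $a=a_n$ grow fast enough. By the Gaussian limit, (C1)--(C4) hold, $\theta_0$ is unique up to signs, and $\theta_0-\theta^*\to0$. Moreover, uniformly on $\Theta$ and up to a term free of $\theta$, we have $\cL=-n\mathcal D+o_p(1)$, where
\[
\mathcal D(\theta)=\sum_s\big[\mathrm{KL}\{N(\bar y_s,\hat\Sigma_s)\,\|\,N(\beta,\Sigma_s)\}+\pi_s\big].
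\]
Here $\bar y_s$ and $\hat\Sigma_s$ are the sample mean and covariance of the $y_{si}$. On compact sets of nondegenerate Gaussian laws, the divergence is comparable to $\|\bar y_s-\beta\|^2+\|\hat\Sigma_s-\Sigma_s\|^2$.

For fixed $k>0$, consider the switched parameter $\theta_k$ with
\[
\beta=0,\quad\lambda_s=1,\quad A=e_2,\quad B_1=2e_1,\quad B_2=2e_1+kn^{-1/2}e_3.
\]
Consider also the event that every $\bar y_s$ and every $\hat\Sigma_s-\Sigma_s(\theta_k)$ has norm at most $n^{-1/2}$. By the central limit theorem, its probability has a positive limit. On this event $n\mathcal D(\theta_k)$ is bounded by a constant independent of $k$. Up to $o_p(1)$, the same bound holds at a global maximizer $\tilde\theta$. Hence, on this event,
\begin{equation}\label{switch}
\sqrt n\,\{\Sigma_2(\tilde\theta)-\Sigma_1(\tilde\theta)\}=2k(e_1e_3\tp+e_3e_1\tp)+O(1)+o_p(1),
\end{equation}
with $O(1)$ independent of $k$.

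On the other hand, with $b_+=(B_1+B_2)/2$ and $b_-=B_2-B_1$,
\[
\Sigma_2-\Sigma_1=(\lambda_2-\lambda_1)I+b_+b_-\tp+b_-b_+\tp.
\]
The last two terms form a matrix of rank at most two and of norm at least $\|b_+\|\|b_-\|$. So $|\lambda_2-\lambda_1|\le\|\Sigma_2-\Sigma_1\|$ and $\|b_+\|\|b_-\|\lesssim\|\Sigma_2-\Sigma_1\|$. If the aligned $\tilde\theta$ were consistent, then $b_+\to e_2$ in probability. The $(1,3)$ entry of $\Sigma_2-\Sigma_1$ would then be $o_p(1)\|\Sigma_2-\Sigma_1\|$. For large $k$ this contradicts \eqref{switch}.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bach, F. (2010). Self-concordant analysis for logistic regression. {\it Electronic Journal of Statistics} 4, 384--414.
\item Chandra, N. K., D. B. Dunson, and J. Xu (2023). Inferring covariance structure from multiple data sources via subspace factor analysis. arXiv:2305.04113.
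\item Cui, C. and G. Xu (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.
\item De Vito, R., R. Bellio, L. Trippa, and G. Parmigiani (2019). Multi-study factor analysis. {\it Biometrics} 75, 337--346.
\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\item Liu, W. and Q. Zhong (2024). High-dimensional covariate-augmented overdispersed multi-study Poisson factor model. arXiv:2408.10542.
\item Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. {\it Journal of the Royal Statistical Society, Series B} 44, 226--233.
\item Nesterov, Y. and A. Nemirovskii (1994). {\it Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.
\item Orchard, T. and M. A. Woodbury (1972). A missing information principle: theory and applications. {\it Proceedings of the Sixth Berkeley Symposium} 1, 697--715.
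\item Pang, D., H. Zhao, and T. Wang (2024). Factor augmented inverse regression and its application to microbiome data analysis. {\it Journal of the American Statistical Association} 119, 1957--1967.
\item Westling, T. and T. McCormick (2019). Beyond prediction: a framework for inference with variational approximations in mixture models. {\it Journal of Computational and Graphical Statistics} 28, 778--789.
\item Yuan, K.-H. and R. I. Jennrich (1998). Asymptotics of estimating equations under natural conditions. {\it Journal of Multivariate Analysis} 65, 245--260.
\end{list}

\end{document}
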